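# Sub-Nyquist Radar at the Shannon Limit via Edge Focusing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples a sub-Nyquist pulse-Doppler radar needs in noise. For $L$ equally strong targets placed at random, off the grid, among $NP$ resolution cells, the answer is $(1+o(1))L\ln(NP/L)/\ln(1+\mathrm{SNR})$. No nonadaptive linear sampler can use fewer, whatever the decoder. We attain the bound from Fourier coefficients of the pulses, with an algorithm whose cost grows as an arbitrarily small power of the bandwidth. When each Doppler cell holds many targets, the same coefficients are taken from every pulse, so the Xampling receiver of Bar-Ilan and Eldar is itself optimal. The algorithm, edge focusing, starts at a vanishingly narrow empty Doppler band and cancels targets in order of Doppler frequency. A complex window steers its sidelobes into the band already cleared. We also obtain the exact threshold of pulse-invariant samplers for unequal targets, nonuniform Doppler distributions and clutter, and the exact tradeoff between sampling rate and transmitted energy.

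## I. Introduction

A pulse-Doppler radar that sends $P$ pulses and resolves $N$ delay cells collects $NP$ samples at the Nyquist rate. We ask how many it needs to locate $L\ll NP$ targets at the same resolution, when the signal-to-noise ratio (SNR) is finite.

Bar-Ilan and Eldar [1] proposed to acquire a small set $\kappa$ of Fourier coefficients ("Xamples") of each pulse and to combine the pulses by Doppler focusing. They showed that this multiplies the SNR by $P$, and that noiseless recovery of every scene with their sampler takes $4L^2$ samples. In noise they treated $|\kappa|$ as a design parameter and studied it by simulation. They deferred a full analysis of dynamic range and clutter. The method now underlies a family of radars [2], [3].

This paper gives the exact asymptotic tradeoff. Let $\gamma$ be the total echo power per Xample divided by the noise power. For equal targets in white noise, the number of samples that is necessary and sufficient is asymptotically

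$$
m^\star=\frac{L\ln(NP/L)}{\ln(1+\gamma)}. \tag{1}
$$

This is the entropy of the scene divided by the Shannon capacity of one sample.

Earlier guarantees for off-grid recovery [5], [6] and sparse Fourier transforms [7], [8] carry extra logarithms or unspecified constants. A threshold of the form (1) is known for on-grid signals and independent Gaussian measurements. There it is reached by exhaustive search, and efficient decoding is posed as an open problem [9].

Our starting point is that off-grid Doppler frequencies are an advantage. If all targets lay on the Doppler grid, focusing would split the data into $P$ unrelated delay problems. Off the grid, neighboring problems overlap, and solving one removes interference from the next. Suppose that all targets below some Doppler frequency have been cancelled. The best focusing window at that edge is, asymptotically, the pure phase sequence

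$$
w[p]\propto\Big(\frac{P-p}{p}\Big)^{j\ln(1+\gamma)/2\pi}. \tag{2}
$$

It lowers the effective interference level from $1+\gamma$ to $\gamma/\ln(1+\gamma)$, which is exactly what (1) requires.

The idea of a travelling decoding front comes from diagonal layering and decision feedback in communications [16], [17], and from spatial coupling [12]. There the coupling is built into the code or the sensing matrix. Here it is supplied by the Doppler leakage of an ordinary pulse train.

The results are the following.

1. **Optimal rate.** Edge focusing attains (1), and no nonadaptive linear sampler does better (Theorems 3 and 4).
2. **Unchanged sampler.** If $L/P\ge\ln^{15}(NP)$, one set $\kappa$ serves all pulses. For sparser scenes the coefficients change between bursts of pulses.
3. **Low-rate processing.** Recovery from $m$ samples takes $O(mL(NP)^{\varepsilon})$ operations, for any fixed $\varepsilon>0$.
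4. **Dynamic range and clutter.** Formula (4) gives the exact threshold of pulse-invariant samplers with both effects present.
5. **Energy.** With a matched transmitter, the loss relative to any Nyquist-rate radar can be made arbitrarily small using $O(L\ln(NP/L))$ samples, at full resolution (Corollary 1).

Section II states the model and Section III recalls ordinary focusing. Section IV constructs the windows, and Section V the sampler and the cancellation order. Section VI gives the algorithm and proves the thresholds. Section VII compares them with earlier work.

We write $e(x)=e^{j2\pi x}$ and $[N]=\{0,\dots,N-1\}$. For real $x$, $\|x\|$ is the distance to the nearest integer. Matrices and operators are boldface, with operator norm $\|\cdot\|$ and Frobenius norm $\|\cdot\|_F$.

## II. Radar Model

We use the Xample model of [1]. Let $\tau$ be the pulse repetition interval. Target $\ell$ has delay $\tau_\ell=t_\ell\tau$ and Doppler frequency $\nu_\ell=2\pi f_\ell/\tau$, and we call $z_\ell=(t_\ell,f_\ell)$ its position. For a pulse whose spectrum has constant modulus over $N$ Fourier coefficients, the normalized $k$th coefficient of pulse $p$ is

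$$
Y[k,p]=\sum_{\ell=1}^{L}\alpha_\ell A_{z_\ell}[k,p]+\Xi[k,p],\qquad
A_{(t,f)}[k,p]=\frac{e(-kt-pf)}{\sqrt L}, \tag{3}
$$

for $k\in[N]$ and $p\in[P]$. Put $n=NP$ and $\Lambda=\ln(n/L)$. We assume:

**A1. Random scene.** The targets are independent and identically distributed. The delay, Doppler frequency, phase and power $a_\ell=|\alpha_\ell|^2$ of a target are independent. Delay and phase are uniform. The power has a fixed law $\mu$ with compact support in $(0,\infty)$, whose smallest point is $a_-$.

**A2. Doppler guard.** The Doppler density $\lambda_g$ is a fixed continuous probability density $\lambda$ on $[-\frac12,\frac12]$, conditioned on $|f|\le\frac12-g$. Here $g\to0$.

**A3. Noise and clutter.** The rows of $\Xi$ are independent of each other and of the scene. Each is stationary circular Gaussian, with $\mathbb E\,\Xi[k,p]\overline{\Xi[k,p']}=\int e(-(p-p')f)\sigma(f)\,df$. The spectrum $\sigma$ is fixed, continuous and positive.

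**A4. Size.** We have $n\to\infty$, $N\ge2$, $L\le n^{1-c}$ for a fixed $c>0$, and $g\cdot\min(P,L/\ln^{15}n)\to\infty$.

In particular, when $L\ge P\ln^{15}n$, the number of Doppler cells in the guard may grow arbitrarily slowly. The receiver knows $L,\mu,\lambda,\sigma$ and $g$.

Distances are measured in Nyquist cells:

$$
d(z,z')=\max(N\|t-t'\|,\;P\|f-f'\|).
$$

A target is *hit* if some output point is within distance $1$ of it. Recovery is *reliable* if, with probability tending to one, the output has at most $(1+o(1))L$ points and hits all but $o(L)$ targets.

Let $G(u)$ be the integral over $[0,u]$ of the quantile function of $\mu$. This is the power of the weakest fraction $u$ of the targets. Define

$$
\beta^\star=\inf_{\substack{f:\ \lambda(f)>0\\ 0<u\le1}}\ \frac{1}{u\lambda(f)}\ln\Big(1+\frac{\lambda(f)G(u)}{\sigma(f)}\Big). \tag{4}
$$

We will show that the threshold is $L\Lambda/\beta^\star$ samples. If $\lambda=\sigma=1$ and every $a_\ell=\gamma$, then $\beta^\star=\ln(1+\gamma)$, which gives (1).

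## III. Classic Doppler Focusing

A *window* is a complex function $\phi\in C_c^\infty(0,1)$ with integral one. The *response* of any $\phi\in L^2(0,1)$ is

$$
F(y)=\int_0^1\phi(x)e(-xy)\,dx,
$$

where $y$ is Doppler offset in cells.

The rest of this section is motivation and is not used in the proofs. Let $S(y)$ be the spectrum of noise plus uncancelled targets. Windowed focusing, followed by correlation in delay, estimates an amplitude with variance about $(L/m)\int|F|^2S$. There are $e^{\Lambda}$ cells per target. A target of power $\gamma$ therefore stands out from the false alarms when

$$
\gamma>\frac{L\Lambda}{m}\int|F|^2S. \tag{5}
$$

The algorithm of [1] begins at the largest peak of the whole map, where $S=1+\gamma$. Criterion (5) then allows $L\Lambda/m<\gamma/(1+\gamma)$, which is less than one nat per sample at any SNR. Beginning at an empty band helps little if the window is real. In that case $|F|$ is even, so the integral is at least $1+\gamma/2$. Reaching $\ln(1+\gamma)$ takes both an edge and a complex window.

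## IV. Edge Focusing

Let $e_y(x)=e(xy)$, a unit vector of $L^2(0,1)$. For a measurable $S$ lying between two positive constants, define $\mathbf T_S$ on $L^2(0,1)$ by $\phi^*\mathbf T_S\phi=\int|F|^2S$. By Plancherel's theorem it is bounded and invertible. By the Cauchy–Schwarz inequality,

$$
\mathcal K_S(y):=e_y^*\mathbf T_S^{-1}e_y=\max_{\phi\ne0}\frac{|F(y)|^2}{\int|F|^2S}. \tag{6}
$$

The maximizer $\mathbf T_S^{-1}e_y$ is Capon's minimum-variance filter [18].

### A. Equal Targets

The next lemma explains (2). It is a classical Riemann–Hilbert calculation, and the same logarithmic mean occurs for orthogonal polynomials whose weight has a jump [19].

**Lemma 1.** *Let $S=1$ on $y<0$ and $S=1+\gamma$ on $y\ge0$. Then $\mathcal K_S(0)=\ln(1+\gamma)/\gamma$. The maximum in (6) is attained by $\phi(x)=((1-x)/x)^{j\xi}$, where $\xi=\ln(1+\gamma)/2\pi$.*

*Proof.* The function $\psi(\zeta)=((\zeta-1)/\zeta)^{j\xi}-1$ is bounded and analytic off $[0,1]$, and is $O(1/|\zeta|)$ at infinity. Its upper and lower boundary values $\psi_\pm$ thus have spectra in $y\ge0$ and $y\le0$, respectively. They agree outside $[0,1]$, and inside it $\psi_\pm=e^{\mp\pi\xi}\phi-1$. Hence $\psi_--\psi_+=2\sinh(\pi\xi)\phi1_{(0,1)}$, and on $(0,1)$

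$$
\mathbf T_S\phi=\frac{\psi_--(1+\gamma)\psi_+}{2\sinh\pi\xi}=\frac{\gamma}{2\sinh\pi\xi}.
$$

Finally, $\int_0^1\phi=\Gamma(1+j\xi)\Gamma(1-j\xi)=\pi\xi/\sinh\pi\xi$. So $\mathcal K_S(0)=2\pi\xi/\gamma$. ∎

### B. Unequal Targets

With several power classes, each class gets its own edge. The edges can be placed so that all of them advance together.

**Theorem 1.** *Let $\sigma_0,\beta_1$ and $\pi_i,b_i$, $1\le i\le J$, be positive. Suppose that every nonempty $\mathcal J\subset\{1,\dots,J\}$ satisfies*

$$
\ln\Big(1+\frac1{\sigma_0}\sum_{i\in\mathcal J}\pi_ib_i\Big)>\beta_1\sum_{i\in\mathcal J}\pi_i. \tag{7}
$$

*For $\mathbf y\in\mathbb R^J$ put $S_{\mathbf y}(y)=\sigma_0+\sum_i\pi_ib_i1\{y\ge y_i\}$. Then there are $\mathbf y$ and windows with responses $F_i$ such that*

$$
\int|F_i(y)|^2S_{\mathbf y}(y_i+y)\,dy<b_i/\beta_1,\qquad 1\le i\le J. \tag{8}
$$

*Proof.* Choose $\beta_2>\beta_1$ for which (7) still holds, and abbreviate $\mathbf T_{S_{\mathbf y}}$ to $\mathbf T_{\mathbf y}$. For $\mathbf y\in(-\infty,0]^J$, the operator

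$$
\mathbf T_{\mathbf y}-\mathbf T_{\mathbf 0}=\sum_i\pi_ib_i\int_{y_i}^0e_ye_y^*\,dy
$$

is trace class and is continuously differentiable in $\mathbf y$ in trace norm. So the Fredholm determinant defines a function $\Phi(\mathbf y)=\ln\det(\mathbf T_{\mathbf 0}^{-1/2}\mathbf T_{\mathbf y}\mathbf T_{\mathbf 0}^{-1/2})$. The identity $d\ln\det\mathbf T=\operatorname{tr}(\mathbf T^{-1}d\mathbf T)$ gives

$$
\partial_i\Phi=-\pi_ib_i\,\mathcal K_{S_{\mathbf y}}(y_i).
$$

Applied along the segment $S^\theta=(1-\theta)S_{\mathbf 0}+\theta S_{\mathbf y}$, it also gives

$$
\Phi(\mathbf y)=\int_0^1\!\!\int(S_{\mathbf y}-S_{\mathbf 0})(y)\,\mathcal K_{S^\theta}(y)\,dy\,d\theta .
$$

Taking $\phi=e_y$ in (6) shows that $\mathcal K_{S^\theta}\ge1/(S^\theta*\operatorname{sinc}^2)$, where $\operatorname{sinc}y=\sin(\pi y)/\pi y$. At distance $r$ from the jump set $\{0,y_1,\dots,y_J\}$, this is at least $1/S^\theta(y)-O(1/(1+r))$. Integrating,

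$$
\Phi(\mathbf y)\ge\int_{-\infty}^0\ln\frac{S_{\mathbf y}(y)}{\sigma_0}\,dy-O\big(\ln(2+\|\mathbf y\|_\infty)\big).
$$

Apply (7) to $\mathcal J=\{i:y_i\le y\}$ for each $y\in[-\|\mathbf y\|_\infty,0)$. For some $c_1>0$ we obtain

$$
\Phi(\mathbf y)+\beta_2\sum_i\pi_iy_i\ge c_1\|\mathbf y\|_\infty-O\big(\ln(2+\|\mathbf y\|_\infty)\big).
$$

The left side therefore has a minimizer in $(-\infty,0]^J$. Each coordinate of the minimizer may be decreased, so each partial derivative there is nonpositive. This says $\mathcal K_{S_{\mathbf y}}(y_i)\ge\beta_2/b_i>\beta_1/b_i$.

Now approximate the maximizer in (6) by an element of $C_c^\infty(0,1)$, multiply it by $e(-xy_i)$, and normalize its integral. This gives (8). ∎

## V. Sampling and Scheduling

Fix $0<\beta<\beta_1<\beta^\star$, an integer $I\ge1$, and $\epsilon\in(0,\frac14)$ such that

$$
(1-2\epsilon)^3\beta_1\ge(1+\epsilon)^2\beta. \tag{9}
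$$

Three more constants, $\eta$ and then $\theta_0$ and $R$, are chosen in Section VI. The letter $C$ denotes constants that do not depend on these three. Bounds written $O(\cdot)$ or $o(\cdot)$ may depend on all fixed parameters, and are uniform in everything else.

### A. Xampling

A *burst* $\omega=(k,q)$ consists of coefficient $k$ of the $D$ pulses $q,\dots,q+D-1$. Take $D=P$ if $L\ge P\ln^{15}n$. Otherwise take $D=\lfloor\min(P/2,L/\ln^{15}n)\rfloor$. In both cases $gD\to\infty$. Set

$$
s=L/D\ge\ln^{15}n,\qquad W=\ln^2n,\qquad M=s/\ln^8n .
$$

Resolution is refined in $I$ rounds. Round $\iota$ uses the subarray $[N_\iota]\times[P_\iota]$. To choose these, start from $(2,P)$ if $D=P$, and from $(2,2D)$ otherwise. Increase the second coordinate to $P$ and then the first to $N$, one unit at a time. Let $(N_\iota,P_\iota)$ be the first pair whose product reaches $Le^{\iota\Lambda/I}$. The product is then at most twice that value, and $(N_I,P_I)=(N,P)$.

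*Within a round, $N$, $P$ and $d$ refer to its subarray, while $n$ and $\Lambda$ keep their global values.* Thus $L/NP\le n^{-c/I}$. Put $Q=P-D+1$, so that either $Q=1$ or $Q>P/2$.

Each round draws two batches $B_0,B_1$ of bursts, independently and uniformly from $\Omega=[N]\times[Q]$. Their sizes are

$$
K_0=\Big\lceil\frac{\epsilon s\Lambda}{I\beta}\Big\rceil,\qquad K_1=\Big\lceil\frac{(1-2\epsilon)s\Lambda}{I\beta}\Big\rceil. \tag{10}
$$

All draws are made in advance. For large $n$ they use at most $ID(K_0+K_1)\le L\Lambda/\beta$ Xamples. An entry drawn twice has the same noise both times. When $D=P$ every burst spans all pulses, and this is the sampler of [1].

We write $\langle\cdot\rangle$ for the average over $\Omega$, $\langle\cdot\rangle_B$ for the average over a batch, and $\operatorname{dev}_B=\langle\cdot\rangle_B-\langle\cdot\rangle$.

Given a window, let $w[p]=\phi(p/D)/\sum_{p'\in[D]}\phi(p'/D)$ and $F_D(f)=\sum_{p\in[D]}w[p]e(-pf)$. Focusing an array $X$ at $z=(t,f)$ means forming the following function of the burst:

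$$
\Psi_X(z)(k,q)=\sqrt L\sum_{p\in[D]}w[p]\,X[k,q+p]\,e\big(kt+(q+p)f\big).
$$

For a single echo,

$$
\Psi_{A_{z'}}(z)=e\big(-k(t'-t)-q(f'-f)\big)F_D(f'-f). \tag{11}
$$

Define $\mathcal D(t,f)=\langle e(-kt-qf)\rangle$ and $H(t,f)=\mathcal D(t,f)F_D(f)$, so that $\langle\Psi_{A_{z'}}(z)\rangle=H(z'-z)$. Define also the envelopes

$$
\rho(f)=(1+D\|f\|)^{-2},\qquad h(t,f)=(1+N\|t\|)^{-1}(1+P\|f\|)^{-1}.
$$

We have $F_D(y/D)\to F(y)$ locally uniformly. Two summations by parts give

$$
|F_D(f)|+D^{-1}|F_D'(f)|\le C\rho(f). \tag{12}
$$

The Dirichlet kernel satisfies $|\mathcal D|\le C(1+N\|t\|)^{-1}(1+Q\|f\|)^{-1}$. Since $Q+D>P$, it follows that

$$
\begin{gathered}
|H(z)|\le Ch(z),\qquad |H(z)-1|\le Cd(z,0),\\
\big|\langle\Psi_{A_{z'}}(z)\overline{\Psi_{A_{z''}}(z)}\rangle\big|\le C\sqrt{\rho(f'-f)\rho(f''-f)}\;h(z'-z'').
\end{gathered} \tag{13}
$$

The last bound uses $\sqrt{\rho(f'-f)\rho(f''-f)}\le(1+D\|f'-f''\|)^{-1}$.

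### B. The Cancellation Order

Choose $0<b_0<a_-<b_1<\dots<b_J$ with $b_J>\max\operatorname{supp}\mu$ and $b_i\le(1+\epsilon)b_{i-1}$, none of them an atom of $\mu$. *Class* $i$ is the power range $[b_{i-1},b_i)$, and $\mu_i$ is its probability.

Cut the Doppler axis into $D$ *strips* of width $1/D$. Cut each strip into intervals of width $\delta/D$, where $1/\delta$ is an integer. A *tile* $T$ is the product of a class and one such interval lying within distance $1/D$ of $\operatorname{supp}\lambda_g$. Let $f_T$ be its left endpoint.

For a set $U$ of tiles, let $Y_U$ be $\Xi$ plus the echoes of the targets with $(f_\ell,a_\ell)$ in a tile of $U$. Its spectrum and its focused interference level are

$$
S_U(f)=\sigma(f)+\lambda_g(f)\int a\,1\{(f,a)\in\textstyle\bigcup U\}\,d\mu(a),
$$

$$
v_U(f)=D\int|F_D(f'-f)|^2S_U(f')\,df' .
$$

**Lemma 2.** *There are a fixed $\delta$ and a fixed finite family of windows with the following property for large $n$. The tiles can be ordered $T_1,T_2,\dots$ and assigned windows from the family so that, with $U_l=\{T_l,T_{l+1},\dots\}$ and $i$ the class of $T_l$,*

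$$
v_{U_l}(f)\le b_i/\beta_1\quad\text{throughout the Doppler interval of }T_l. \tag{14}
$$

*Proof.* Fix $f_0\in\operatorname{supp}\lambda$. Put $\pi_i=\lambda(f_0)\mu_i+x$ and $\sigma_0=\sigma(f_0)+x$. We claim that (7) holds for small $x>0$. Let $u=\sum_{\mathcal J}\mu_i$.

If $\lambda(f_0)u>0$, then (7) holds at $x=0$, by (4) and $\sum_{\mathcal J}\mu_ib_i\ge G(u)$. Otherwise the ratio of its two sides tends, as $x\to0$, to at least $a_-/(\beta_1\sigma(f_0))$. This exceeds one, because letting $u\to0$ in (4) shows that $\beta^\star\le a_-/\sigma$ on $\operatorname{supp}\lambda$. The claim follows.

Theorem 1 now supplies offsets and windows for $f_0$. On a fixed neighborhood of $f_0$ we have $\lambda_g\mu_i\le\pi_i$ and $\sigma\le\sigma_0$ for large $n$. Cover $\operatorname{supp}\lambda$ by finitely many such neighborhoods.

It suffices to find an admissible first tile in an arbitrary nonempty set $U$ of tiles. Let $f_U$ be the smallest left endpoint in $U$. For large $n$, one neighborhood of the cover contains all frequencies within $g$ of $f_U$, and we use its offsets $\mathbf y$. Choose the tile $T\in U$ that minimizes $Df_T-y_i$, where $i$ is its class. Then $0\le f_T-f_U\le C/D$.

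If $f_T+y/D$ lies in a tile of $U$ of class $i'$, minimality gives $y_i+y\ge y_{i'}$. Hence

$$
S_U(f_T+y/D)\le S_{\mathbf y}(y_i+y)\qquad\text{for }|y|\le gD/2 .
$$

The guard ensures that this range does not wrap around the Doppler axis. By (12), the remaining frequencies contribute $o(1)$ to $v_U$. With window $i$, and uniformly for $0\le\theta\le\delta$,

$$
v_U(f_T+\theta/D)\le\int|F_i(y-\theta)|^2S_{\mathbf y}(y_i+y)\,dy+o(1).
$$

The integral is continuous in $\theta$, so (8) yields (14) for small $\delta$. ∎

Every target lies in a tile, so $Y_{U_1}=Y$.

## VI. Delay-Doppler Recovery

### A. The Algorithm

Let $\mathcal G$ be the grid with steps $1/RN$ in delay and $1/RP$ in Doppler, where $R$ is an integer. Fix a nonnegative window $\phi_0$.

> **Algorithm 1: Edge Focusing.** For rounds $\iota=1,\dots,I$:
>
> 1. **Search set.** In round 1 let $\mathcal S=\mathcal G$. In later rounds, take the unit balls, in the previous round's metric, around the points accepted in that round. Let $\mathcal S$ be the points of $\mathcal G$ within current distance $3W$ of these balls.
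> 2. **Nomination.** With window $\phi_0$, compute $\hat\alpha_z=\langle\Psi_Y(z)\rangle_{B_0}$ for $z\in\mathcal S$. Call $z=(t,f)$ a *candidate* if it maximizes $|\hat\alpha|$ among the points of $\mathcal S$ within distance $W$, and $(f,|\hat\alpha_z|^2)$ lies in a tile. Ties are broken by a fixed order.
> 3. **Sweep.** Set $X=Y$. For $l=1,2,\dots$, use the window of $T_l$ and let $i$ be its class. Accept each candidate $z$ in $T_l$ with $|\langle\Psi_X(z)\rangle_{B_1}|\ge(1-\epsilon)\sqrt{b_{i-1}}$. Then subtract $\hat\alpha_zA_z$ from $X$ for all of these.
>
> Output the pairs $(z,\hat\alpha_z)$ accepted in the last round.

Only the sampled entries of $X$ are stored. Most candidates may be false. Their purpose is to fix the echoes that can be subtracted before $B_1$ is examined.

Candidates are pairwise more than $W$ apart. Dividing the plane into boxes of side at most $W$ shows that each candidate $z$ satisfies

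$$
\sum_{\text{candidates }z'\ne z}h(z'-z)=O\Big(\frac{\ln n}{W}+\frac{\ln^2n}{W^2}\Big)=o(1). \tag{15}
$$

### B. SNR Analysis

We use Bernstein's inequality in the following form. The mean of $K$ independent centered real variables, bounded by $b$ and with variance at most $V$, exceeds $x$ with probability at most $\exp(-Kx^2/(2V+2bx/3))$.

Fix a round and a small accuracy $\eta>0$. A target is *isolated* if no other target is within distance $7W$. It is *borderline* if changing $f_\ell$ by at most $\eta/D$ and $\alpha_\ell$ by at most $\eta$ can change its tile. Since no $b_i$ is an atom, a target is borderline and in a given strip with probability at most $\eta'/2D$, for some $\eta'\ge\eta$ that tends to zero with $\eta$.

**Lemma 3.** *With probability $1-o(1)$, the scene and noise satisfy the following.*

*(a) Every ball of radius $15W$ holds at most $C$ targets. For all $z$,*
$$
\sum_{\ell:\ d(z_\ell,z)\ge W/4}h(z_\ell-z)=o(1).
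$$

*(b) Every strip holds at most $Cs$ targets, at most $\eta's$ borderline targets, and at most $M$ non-isolated targets.*

*(c) Let $U$ be any $U_l$, use any of our windows, and write $\Psi=\Psi_{Y_U}$. For all $z=(t,f)$ and $z'$ of $\mathcal G$ in a common strip,*
$$
\langle\Psi_\Xi(z)\rangle=o(1),\qquad \max_\Omega|\Psi(z)|=O(\sqrt{s\ln n}),
$$
$$
\langle|\Psi(z)|^2\rangle=s\,v_U(f)+o(s),\qquad \langle\Psi(z)\Psi(z')\rangle=o(s).
$$
*If $d(z,z')>W$, then also $\langle\Psi(z)\overline{\Psi(z')}\rangle=o(s)$.*

*Proof.* (a) A ball of radius $16W$ has expected occupancy $O(W^2L/NP)\le n^{-c/2I}$. It holds $r$ or more targets with probability at most $n^{-cr/2I}$. Take $r$ a large constant and use a union bound over a unit net.

For the second claim, the terms with $d\ge W/5$ are independent and at most $5/W$, and their total mean is $O(L\ln^2n/NP)=o(1)$. By Bernstein's inequality their sum is at most twice the mean plus $O(\ln n/W)$, simultaneously on the net. A unit displacement changes $h$ by a bounded factor, which extends the bound to all $z$.

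(b) The first two claims are Chernoff bounds. For the third, the expected number of pairs within distance $7W$ that have a member in a given strip is $x=O(sn^{-c/2I})$. Given (a), $M$ non-isolated targets produce $r\ge M/C$ disjoint such pairs. Disjoint pairs are independent, so this has probability at most $x^r/r!$. This is smaller than any power of $1/n$.

(c) Multiply each $\alpha_\ell$ by an independent uniform element of $\{(\pm1\pm j)/\sqrt2\}$. This leaves the law of the scene unchanged. Condition on the unmultiplied scene and whiten $\Xi$. Then $\Psi(z)=\mathbf B_z\mathbf x$, where $\mathbf B_z$ maps into $L^2(\Omega)$ with the uniform probability measure. The real and imaginary parts of the entries of $\mathbf x$ are independent, centered and uniformly sub-Gaussian, with variance $\frac12$.

At every burst, $\Psi(z)$ has conditional variance

$$
\|\mathbf B_z\|_F^2=\sum_{\ell\text{ in }U}a_\ell|F_D(f_\ell-f)|^2+L\int|F_D(f'-f)|^2\sigma(f')\,df' .
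$$

By Bernstein's inequality over the scene, this equals $sv_U(f)+o(s)=O(s)$ for all $U$, windows and $z$ at once. The bound on the maximum follows from sub-Gaussian tails.

Next we show $\|\mathbf B_z\|=O(1)$. By (13) and (a), the Gram matrix of the target columns has bounded absolute row sums. For the noise columns, any array $X$ satisfies

$$
\langle|\Psi_X(z)|^2\rangle\le C\,\frac{L}{NP}\,\|X\|_F^2 .
$$

When $Q=1$ this follows from the Cauchy–Schwarz inequality and $\|w\|_2^2\le C/D$. When $Q>P/2$ it follows from Young's inequality and $\|w\|_1\le C$. The same estimate shows that the Gaussian variable $\langle\Psi_\Xi(z)\rangle$ has variance $O(n^{-c/I})$, which proves the first claim.

The three remaining averages are quadratic forms in the real coordinates of $\mathbf x$. Their matrices $\mathbf A$ have $\|\mathbf A\|=O(1)$ and $\|\mathbf A\|_F^2=O(s)$. By the Hanson–Wright inequality [20], a real form of this kind deviates from its mean by more than $u$ with probability at most $2\exp(-c_2\min(u^2/\|\mathbf A\|_F^2,\,u/\|\mathbf A\|))$. Taking $u=s/\ln n$ permits a union bound over the polynomially many cases.

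The three means are $\|\mathbf B_z\|_F^2$, zero, and $O(s)\mathcal D(z'-z)$. The last follows from (11) and the stationarity of $\Xi$. For points in one strip with $d>W$ we have $|\mathcal D(z'-z)|=O(1/W)$, in both cases for $Q$. ∎

From now on we condition on such a scene and noise, so that only the bursts are random. The next lemma shows that false alarms obey the Gaussian exponent, with no loss in the constant.

**Lemma 4.** *Let $B$ be one of the batches, of size $K$, and fix $U$ and a window as in Lemma 3(c). Let $Z\subset\mathcal G$ lie in one strip and be independent of $B$. Let $\theta,v,c'$ be positive constants such that $v_U\le v$ on $Z$ and*

$$
|Z|\exp\Big(-\frac{K\theta^2}{sv}\Big)\le s\,n^{-c'} .
$$

*Then, with probability $1-O(n^{-5})$, fewer than $M/W$ points $z\in Z$ have $|\operatorname{dev}_B\Psi_{Y_U}(z)|>\theta$.*

*Proof.* Since $K=O(s\ln n)$, there is a constant $\theta'<\theta$ for which the hypothesis holds with $c'/2$ in place of $c'$. Fix a finite set of unit complex numbers such that any $x$ with $|x|>\theta$ has $\operatorname{Re}(\zeta x)\ge\theta'$ for some $\zeta$ in the set.

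Let $r$ be a constant. Take $z^1,\dots,z^r\in Z$ pairwise more than $W$ apart, and $\zeta_1,\dots,\zeta_r$ from the set. By Lemma 3(c), the function $\Sigma=\sum_i\zeta_i\Psi_{Y_U}(z^i)$ satisfies $\max|\Sigma|=o(s)$ and

$$
\langle(\operatorname{Re}\Sigma)^2\rangle=\tfrac12\langle|\Sigma|^2\rangle+\tfrac12\operatorname{Re}\langle\Sigma^2\rangle\le\tfrac12rs(v+o(1)).
$$

By Bernstein's inequality, $\operatorname{dev}_B\operatorname{Re}\Sigma\ge r\theta'$ has probability at most $\exp(-rK\theta'^2/(s(v+o(1))))$. So the expected number of separated ordered $r$-tuples whose members all exceed $\theta$ is at most $(sn^{-c'/3})^r$.

A ball of radius $W$ holds $O(W^2)=o(M/W)$ grid points. Therefore $M/W$ exceedances produce at least $(M/2W)^r$ such tuples. By Markov's inequality this has probability at most $(2n^{-c'/3}\ln^{10}n)^r$. Take $r$ large. ∎

The errors of the sweep depend on $B_1$, so they need a uniform bound. Let $\hat{\mathcal D}(t,f)=\langle e(-kt-qf)\rangle_{B_1}$.

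**Lemma 5.** *Let $r=O(WM)$. With probability $1-o(1)$, the matrix*

$$
\big[(\hat{\mathcal D}-\mathcal D)(z'-z)\big]_{z\in Z,\,z'\in Z'}
$$

*has norm $o(W^{-1/2})$ for all $Z,Z'\subset\mathcal G$ such that each of the two sets has at most $r$ points, lies in a single strip, and has pairwise distances above $W$.*

*Proof.* For a burst $\omega=(k,q)$, let $\mathbf x_\omega$ have entries $e(kt+qf)$. Index them by $\mathcal G$ if $Q>1$, and by the delay grid if $Q=1$. In the latter case the points of $Z$ have distinct delays, as do those of $Z'$. The vectors $\mathbf x_\omega$ are orthogonal, so $\|\langle\mathbf x_\omega\mathbf x_\omega^*\rangle\|\le2R^2$.

Write $\|\cdot\|_{(r)}$ for the largest norm of a principal submatrix of order at most $r$. We use the following inequality of Rudelson and Vershynin [21], [22, Lemma 12.36]. If $\mathbf x_1,\dots,\mathbf x_K\in\mathbb C^{n'}$ have entries bounded by one, $r\le K$, and $\varepsilon_i$ are independent signs, then

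$$
\mathbb E\Big\|\sum_i\varepsilon_i\mathbf x_i\mathbf x_i^*\Big\|_{(r)}\le C\sqrt r\,\ln(4r)\sqrt{\ln(8n')\ln(9K)}\;\Big\|\sum_i\mathbf x_i\mathbf x_i^*\Big\|_{(r)}^{1/2}.
$$

Our matrices have norm at most $\vartheta=\|\operatorname{dev}_{B_1}\mathbf x_\omega\mathbf x_\omega^*\|_{(2r)}$. Symmetrization gives

$$
\mathbb E\vartheta=O\big(\sqrt{r\ln^4n/K_1}\big)\sqrt{\mathbb E\vartheta+2R^2}.
$$

Since $r/K_1=O(\ln^{-7}n)$, we get $\mathbb E\vartheta=O(\ln^{-3/2}n)$. Markov's inequality completes the proof. ∎

### C. Recovery in One Round

A target is *covered* if every grid point within distance $3W$ of it is in $\mathcal S$.

**Theorem 2.** *For every sufficiently small $\eta$ there is an $R$ with the following property. Suppose that $\mathcal S$ is independent of the round's batches. Suppose that each strip holds $O(W^3se^{\Lambda/I})$ points of $\mathcal S$ and $O(M)$ uncovered targets. Then, with probability $1-o(1)$, targets and accepted candidates can be paired one-to-one with*

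$$
d(z,z_\ell)\le\eta,\qquad|\hat\alpha_z-\alpha_\ell|\le\eta, \tag{16}
$$

*except for $O(M)$ targets and $O(WM)$ accepted candidates in each strip.*

*Proof.* Put $\theta_1=\epsilon\sqrt{b_0}/4$.

*Step 1: Nomination.* Each strip has $O(W^3s)$ grid points within $3W$ of some target. Apply Lemma 4 to them with $B_0$, $U_1$, $\phi_0$ and a constant threshold $\theta_0$. Its hypothesis holds because $v_{U_1}$ is bounded and $K_0/s$ is of order $\ln n$. Thus each strip has fewer than $M/W$ exceedances.

Call a target *good* if it is covered, isolated, and has no exceedance within $3W$. Call it *bad* otherwise. An exceedance spoils at most one isolated target, which lies within $O(W)$ strips of it. So each strip has $O(M)$ bad targets.

By (13) and Lemma 3, the grid points within $3W$ of a good target satisfy

$$
|\hat\alpha_z-\alpha_\ell H(z_\ell-z)|\le2\theta_0 .
$$

For the window $\phi_0$ and each $\eta_1>0$, $|H(z)|$ is bounded away from one on $d(z,0)\ge\eta_1$. In delay, and in Doppler when $Q>P/2$, this is a property of the Dirichlet kernel. In Doppler when $Q=1$, it follows from (12) and the fact that $|F(y)|<1$ for $y\ne0$. On the other hand, the grid point nearest the target has $|H|\ge1-C/R$.

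Choose $\eta_1$ small, and then $R$ large and $\theta_0$ small. The maximizer of $|\hat\alpha|$ in the ball then satisfies (16) and is a candidate. We call it the target's *match* $\hat z_\ell$.

Call a candidate *clear* if it is at least $W/2$ from every target. By separation, a candidate that is neither a match nor clear is within $W/2$ of a bad target, and each bad target accounts for at most one. Each strip therefore has at most $r_0=O(WM)$ such *stray* candidates.

We now condition on $B_0$ as well.

*Step 2: Decomposition.* An *error* is a rejected match or an accepted non-match. When tile $T_l$ is reached, the residual is

$$
X=Y_{U_l}+\Delta_l+E_l .
$$

Here $Y_{U_l}+\Delta_l$ is what remains of $Y$ after subtracting exactly the matches in earlier tiles. It does not depend on $B_1$. The array $E_l$ is a sum of terms $\pm\hat\alpha_{z'}A_{z'}$ over earlier errors. At a candidate $z=(t,f)$ in $T_l$, the test statistic is

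$$
\langle\Psi_{Y_{U_l}+\Delta_l}(z)\rangle+\operatorname{dev}_{B_1}\Psi_{\Delta_l}(z)+\operatorname{dev}_{B_1}\Psi_{Y_{U_l}}(z)+\langle\Psi_{E_l}(z)\rangle_{B_1}. \tag{17}
$$

By (13) and Lemma 3, the first term is $o(1)$ at a clear candidate. At a match it equals $\alpha_\ell H(z_\ell-z)+o(1)$, which is within $C\eta+o(1)$ of $\hat\alpha_z$. For small $\eta$ this difference is at most $\theta_1$.

*Step 3: Imperfect cancellation.* Write $\Delta_l=\sum_\ell\Delta_{l\ell}$. The term $\Delta_{l\ell}$ contains $\alpha_\ell A_{z_\ell}$ if the target's tile precedes $T_l$. It contains $-\hat\alpha_{\hat z_\ell}A_{\hat z_\ell}$ if the target is good and the tile of its match precedes $T_l$.

For a good target that is not borderline, these two tiles coincide. Put $x_\ell=\eta$ for such targets and $x_\ell=1$ for all others, and let $\rho_\ell=\rho(f_\ell-f)$. Then (11), (12) and (16) give

$$
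\max_\Omega|\Psi_{\Delta_{l\ell}}(z)|\le Cx_\ell\rho_\ell .
$$

Summing strip by strip, Lemma 3(b) and Step 1 give $\sum_\ell x_\ell\rho_\ell\le C\eta's$ for large $n$.

For the second moment, use the same pointwise bound on pairs of targets within distance $W$. Each target has at most $C$ such partners. On the other pairs use (13) and Lemma 3(a). This yields

$$
\langle|\Psi_{\Delta_l}(z)|^2\rangle\le C\sum_\ell x_\ell^2\rho_\ell^2+o(1)\sum_\ell\rho_\ell\le C\eta's .
$$

By Bernstein's inequality, the second term of (17) exceeds $\theta_1$ in modulus with probability at most $4\exp(-K_1/(C\eta's))$. For small $\eta$ this is $O(n^{-10})$. So that term is at most $\theta_1$ for all candidates at once.

*Step 4: Noise and uncancelled targets.* The tile $T_l$ has $O(s)$ matches. By Lemma 4, the third term of (17) exceeds $\theta_1$ at fewer than $M/W$ of them.

For its clear candidates use $\theta=(1-2\epsilon)\sqrt{b_{i-1}}$, and $v=b_i/\beta_1$ from (14). By (9) and (10),

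$$
\frac{K_1\theta^2}{sv}\ge\frac{(1-2\epsilon)^3\beta_1}{(1+\epsilon)\beta}\cdot\frac\Lambda I\ge(1+\epsilon)\frac\Lambda I .
$$

There are $O(W^3se^{\Lambda/I})$ such candidates, so Lemma 4 applies. The third term exceeds $\theta$ at fewer than $M/W$ of them. A union bound covers all $O(D)$ tiles.

*Step 5: Errors do not propagate.* Take $r=\lceil r_0+3M\rceil$ and assume the event of Lemma 5. We show by induction that every tile has at most $r$ errors.

By (11), the last term of (17) is

$$
\sum_{z'}\pm\hat\alpha_{z'}\,\hat{\mathcal D}(z'-z)F_D(f'-f),
$$

summed over earlier errors $z'=(t',f')$. With $\mathcal D$ in place of $\hat{\mathcal D}$, this sum is $o(1)$ by (13) and (15).

For the part involving $\hat{\mathcal D}-\mathcal D$, let $Z$ be any set of at most $\lceil M\rceil$ candidates in $T=T_l$. For $z\in Z$,

$$
F_D(f'-f)=F_D(f'-f_T)-\int_{f_T}^{f_T+1/D}F_D'(f'-y)\,1\{y\le f\}\,dy .
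$$

Each term on the right is a function of $z'$ times a function of $z$. By (12), Lemma 5 and the induction hypothesis, the errors in an earlier tile $T'$ therefore contribute a vector on $Z$ of Euclidean norm at most

$$
\rho(f_{T'}-f_T)\cdot o(W^{-1/2})\cdot\sqrt r .
$$

Since $\sum_{T'}\rho(f_{T'}-f_T)=O(1)$, the total norm is $o(\sqrt M)$. Hence the last term of (17) exceeds $\theta_1$ at fewer than $M$ candidates in $T$.

Now discard the strays and the fewer than $M+2M/W$ exceptions of Steps 4 and 5. At every remaining match, (17) has modulus at least

$$
\sqrt{b_{i-1}}-4\theta_1\ge(1-\epsilon)\sqrt{b_{i-1}},
$$

so the match is accepted. At every remaining clear candidate, it has modulus at most

$$
(1-2\epsilon)\sqrt{b_{i-1}}+3\theta_1<(1-\epsilon)\sqrt{b_{i-1}},
$$

so the candidate is rejected. The tile thus has at most $r$ errors, which closes the induction.

At most $3M$ matches per tile are rejected. Each strip meets $O(1)$ tiles and holds $O(M)$ bad targets, so the theorem follows. ∎

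### D. The Minimal Number of Samples

**Theorem 3.** *Assume A1–A4. Fix $0<\beta<\beta^\star$, $\eta>0$ and an integer $I\ge1$. Algorithm 1, with suitable constants, uses at most $m=L\Lambda/\beta$ nonadaptively chosen Xamples. With probability $1-o(1)$:*

- *it recovers all but $O(L/\ln^8n)$ targets to the accuracy (16);*
- *it outputs $O(L/\ln^6n)$ other points;*
- *it performs $O(mLn^{1/I}\ln^6n)$ operations.*

*If $L\ge P\ln^{15}n$, it takes the same set $\kappa$ from every pulse, with $|\kappa|\le m/P$.*

*Proof.* We may decrease $\eta$. The sample count and the last claim were checked in Section V-A.

In round 1 every target is covered, and each strip has $O(N_1P_1/D)=O(se^{\Lambda/I})$ grid points. So Theorem 2 applies.

Suppose its conclusion holds in round $\iota$. Every paired target is then covered in round $\iota+1$. Each accepted point contributes

$$
O\big((N_{\iota+1}/N_\iota+W)(P_{\iota+1}/P_\iota+W)\big)=O(W^2e^{\Lambda/I})
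$$

points to the next search set. Only $O(Ws)$ accepted points contribute to a given strip. The new batches are independent of this set, so Theorem 2 applies again. After $I$ rounds, sum the exceptions over the $D$ strips, using $DM=L/\ln^8n$.

Each search set has $O(W^3Le^{\Lambda/I})$ points. A focusing statistic, a local-maximum test and a subtraction each cost $O(m)$ operations. The order in Lemma 2 is found in $O(D^2)$ operations. ∎

A *linear sampler* returns $m$ linear functionals of $Y$, chosen independently of the scene and noise. It is *pulse-invariant* if it applies the same $m/P$ functionals to each pulse.

**Theorem 4.** *Assume A1–A4, and let $m\le L\Lambda/\beta$ for a fixed $\beta>\beta^\star$. For every pulse-invariant linear sampler and every decoder that outputs at most $2L$ points, the expected fraction of missed targets is bounded away from zero. If $\lambda$ and $\sigma$ are constant, the same holds for every linear sampler.*

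*Proof.* We use the standard device of revealing the strong targets [10], [11]. By (4) and continuity, there are $u$ and a closed interval $\mathcal I\subset(-\frac12,\frac12)$ of positive length on which

$$
\ln(1+\lambda G(u)/\sigma)<\beta u\lambda. \tag{18}
$$

If $\lambda$ and $\sigma$ are constant, take the whole Doppler axis for $\mathcal I$ instead.

Generate each $a_\ell$ as the quantile of a uniform variable $u_\ell$. Call target $\ell$ *hidden* if $f_\ell\in\mathcal I$ and $u_\ell\le u$. Give the decoder the set of hidden indices and all parameters of the other targets. Let $\mathsf I$ be the mutual information between the hidden targets and the samples, given this side information and the sampler.

Conditionally, the hidden targets are independent and their positions have bounded density. An independent list of $2L$ points would hit a given one with probability at most $CL/n$. Apply the data-processing inequality to the event that a target is hit, and sum over the hidden targets using their independence. This gives

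$$
\mathsf I\ge(\Lambda-\ln C)\,\mathbb E[\text{hidden targets hit}]-L\ln2. \tag{19}
$$

Let $\mathbf R(S)$ be the $P\times P$ Toeplitz covariance matrix with spectrum $S$. Delays and phases are uniform, so the hidden echo has covariance $\mathbf I_N\otimes\mathbf R(G(u)\lambda_g1_{\mathcal I})$. We may take the sampling functionals orthonormal. The Gaussian law maximizes entropy for a given covariance, so a pulse-invariant sampler has

$$
\mathsf I\le\frac mP\ln\frac{\det\mathbf R(\sigma+G(u)\lambda_g1_{\mathcal I})}{\det\mathbf R(\sigma)} .
$$

Szegő's limit theorem [23] states that $P^{-1}\ln\det\mathbf R(S)\to\int\ln S$ when $S$ lies between two positive constants. Since $\lambda_g\le(1+o(1))\lambda$, we obtain

$$
\mathsf I\le m\int_{\mathcal I}\ln(1+\lambda G(u)/\sigma)\,df+o(m). \tag{20}
$$

If $\lambda$ and $\sigma$ are constant, the noise is white and the echo covariance is at most $(1+o(1))G(u)$ times the identity. Then (20) holds for any $m$ orthonormal functionals.

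The expected number of hidden targets is $L\int_{\mathcal I}u\lambda+o(L)$. By (19) and (20), the expected fraction of missed targets is at least

$$
\int_{\mathcal I}\Big(u\lambda-\frac1\beta\ln\big(1+\lambda G(u)/\sigma\big)\Big)df-o(1).
$$

The integral is positive by (18). ∎

Together, Theorems 3 and 4 show that $L\Lambda/\beta^\star$ is the exact threshold for reliable recovery in two settings. For constant $\lambda$ and $\sigma$, it is exact over all linear samplers, which proves (1). For general $\lambda$ and $\sigma$ with $L\ge P\ln^{15}n$, it is exact over all pulse-invariant samplers.

### E. Transmitted Energy, Dynamic Range and Clutter

Simulations in [1] moved the transmitted energy into a sampled narrow band. This restored sensitivity but reduced resolution. The optimal tradeoff at full resolution is as follows.

**Corollary 1.** *Let $\lambda=\sigma=1$, with equal targets. Let the transmitter weight the echo in each entry $(k,p)$ by any factor independent of the scene and noise, subject to a total echo energy of $x\Lambda$ per target. With $m=\lfloor L\Lambda/\beta\rfloor$ linear samples, reliable recovery is possible if $x>(e^\beta-1)/\beta$ and impossible if $x<(e^\beta-1)/\beta$. If $x<1$, it is impossible at every sampling rate.*

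*Proof.* Give each sampled entry the energy $\beta x/L$ per target, and the other entries none. The samples then follow (3) with $a_\ell=\beta x$. Theorem 3 applies when $\ln(1+\beta x)>\beta$.

Conversely, hide all targets in (19). For any weighting, the echo covariance has trace $Lx\Lambda$. Hence $\mathsf I\le m\ln(1+Lx\Lambda/m)\le Lx\Lambda$. ∎

For example, $5L\Lambda$ samples come asymptotically within $0.45$ dB of the best Nyquist-rate radar.

Formula (4) also answers, within A1–A4, the two questions deferred in [1]. Increasing target powers can only increase $G$, so strong targets never raise the required sampling rate by masking weak ones. Clutter enters only through $\sigma(f)$ at frequencies where targets occur. Clutter of any fixed strength at other frequencies costs nothing to leading order.

## VII. Comparison to Previous Approaches

### A. Radar and Fourier Recovery

The sample counts of [1], [4] concern noiseless recovery of every scene. They do not conflict with Theorem 3, which concerns almost all targets of a random scene. Convex methods recover separated off-grid components exactly from noiseless data, with $L$ times a polylogarithmic number of samples [5], [6].

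Sparse Fourier transforms treat worst-case inputs, and in sublinear time they reach the optimal order of samples in suitable regimes [7], [8]. Our bursts and coarse-to-fine rounds follow their filtering and location steps. Those results do not give the leading constant in (1).

### B. Sharp Thresholds and Spatial Coupling

For independent Gaussian measurements of on-grid signals, Reeves, Xu and Zadik [9] establish the real analogue of (1). In a range of parameters they also prove a stronger, all-or-nothing converse. Thresholds governed by the weakest fraction of the coefficients, as in (4), appear in [10], [11]. The matching decoders in [9], [10] search over supports.

Efficient decoders attain information-theoretic limits when the designer controls the amplitudes [14], or uses spatially coupled Gaussian matrices [12], [15]. A radar cannot choose its targets' amplitudes, and Xamples are not Gaussian measurements.

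The closest earlier work is that of Javanmard and Montanari [13]. They obtain coupling in frequency from Gabor measurements and add direct measurements of a seed band. They show numerically that this approaches the optimal rate for on-grid spectra of linear sparsity. Theorem 3 is a proof, for sublinear sparsity and finite SNR, with continuous target positions and raw Fourier coefficients. Its sampler may be identical in every pulse.

## VIII. Conclusion

We determined the minimal sampling rate of pulse-Doppler radar at finite SNR and attained it with an efficient algorithm. When Doppler cells hold many targets, the sampler of [1] already extracts the Shannon capacity from each sample. The improvement comes from the processing: complex focusing windows, and cancellation in order of Doppler frequency.

The results are asymptotic, and we have not optimized the logarithmic exponents or evaluated finite systems. They assume a random scene with known statistics, powers bounded above and below, and an empty Doppler guard. We do not know whether an efficient decoder can reach (1) from pulse-invariant Xamples without the guard. We also do not know the optimal rate of pulse-varying samplers in colored clutter.
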